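\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\ro}{\rho^{\rm out}}
\newcommand{\ri}{\rho^{\rm in}}

\title{When Is a Bayesian Composite Risk MDP Preference Robust?\\
A Dirichlet Characterization and a Belief-Free Reduction\\ for Monotone Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Following a question of Ma, Chen and Xu \cite{ma}, we study when a stochastic optimal control (SOC) problem or Markov decision process (MDP) with Bayesian composite risk (BCR) is preference robust. By this we mean that every one-step BCR is a worst-case spectral risk measure over a set of risk spectra which does not depend on the cost. Take the predictive distribution as the reference, and assume that it is not initially concentrated on two points. We prove that the equivalence holds for all law invariant coherent inner and outer risk measures if and only if the prior is a Dirichlet process or one of its two degenerate limits. For positive $C^2$ prior densities on a finite sample space with at least three points, and with inner expectation, one outer average value-at-risk (AVaR) already forces a Dirichlet prior, whatever reference is used.

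We then show that the posterior can be removed from the state. Here the costs are bounded, the noise is scalar, the inner risk measure is spectral, the outer one lies between a lower and an upper AVaR, and the cost-to-go is monotone and $L$-Lipschitz in the noise. For a Dirichlet prior with weight $n$ and a base measure of bounded support, the BCR problem agrees with an ordinary risk-averse MDP with explicit spectra, up to an error $L\cdot o(1)$ per stage as $n\to\infty$, uniformly in the horizon. The error is $O(Ln^{-1/2})$ if the support is finite. The same rate holds for the standard conjugate one-parameter exponential families if the inner spectrum is bounded and the horizon is $O(n)$.
\end{abstract}

\section{Introduction}

In stochastic optimal control (SOC) and Markov decision processes (MDP), a decision maker (DM) acts repeatedly on a system driven by random noise. The classical risk-averse model \cite{rusz} requires two inputs: the distribution of the noise and the DM's risk preference. Either may be uncertain, and the two cases have led to separate lines of research.

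When the distribution is uncertain, Bayes-adaptive MDPs \cite{duff} add the posterior to the state, and Bayesian risk MDPs \cite{lin} also apply a risk measure to the posterior. Ma, Chen and Xu \cite{ma} unify these models through the composite risk measures of \cite{qian}. In their Bayesian composite risk (BCR) model, an inner risk measure evaluates the noise for a given distribution, and an outer one evaluates the result under the posterior. See \cite{oosten} for a recent related decision model. The posterior state is the main computational burden. It is discretized in \cite{ma}, whereas episodic methods \cite{episodic,wangzhou} freeze it during planning and thus solve a different problem.

When the preference is uncertain, preference robust optimization \cite{armbruster} fixes the distribution and guards against the worst of a set of preferences. Robust spectral risk measures (SRM) \cite{wangxu} are a standard example, and a multistage model is developed in \cite{wu}.

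A link between the two lines is proposed in \cite[Section 3.2]{ma}. By a change of variables, certain BCRs are written there as worst-case SRMs. As the authors point out, the set of spectra so obtained depends on the loss being evaluated. It therefore changes with the action, and does not describe the preferences of a DM. The precise relationship between the two models in the dynamic setting is the first problem left open in \cite[Section 8]{ma}. The second is whether stochastic dual dynamic programming (SDDP) can be used for the BCR model, at least in special cases. The main contributions of this paper are as follows.

\begin{itemize}
\item \textbf{Modeling}. We characterize the priors under which all law invariant coherent BCRs are robust SRMs of the predictive distribution at almost every history. If the initial predictive distribution is not concentrated on two points, these are the Dirichlet processes and their two degenerate limits (Theorem~\ref{thm:char}). No regularity of the prior is assumed. For positive $C^2$ densities on a finite sample space with at least three points, and with inner expectation, a single non-neutral outer risk measure with square-bounded spectra forces the same conclusion for arbitrary references (Theorem~\ref{thm:single}). We also quantify the failure for continuous parametric families (Proposition~\ref{prop:dens}).

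\item \textbf{Analysis and computation}. Suppose that the noise is scalar, the inner risk measure is spectral, and the cost-to-go is monotone and Lipschitz in the noise. For a class of outer risk measures which includes the expectation, VaR and AVaR, we replace the posterior state by a deterministic sequence of risk spectra. Under a Dirichlet prior whose base measure has bounded support, the error per stage depends on the horizon only through the Lipschitz modulus (Theorem~\ref{thm:free}). Conjugate exponential families are covered for bounded spectra and horizons proportional to the sample size (Theorem~\ref{thm:exp}). The reduced problem has stagewise independent noise, as standard SDDP requires.

\item \textbf{Applications}. Under the conditions of Theorem~\ref{thm:free}, the VaR--AVaR and AVaR--AVaR models of \cite{ma} reduce to an ordinary nested AVaR model. With inner level $\beta$ and prior weight $n$, its level at stage $t$ is approximately $\beta(1+t/n)^{1-1/\beta}$ (Example~\ref{ex:avar}). Anticipated learning thus acts as increasing risk aversion.
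\end{itemize}

Several ingredients are known. The sufficiency part of Theorem~\ref{thm:char} is a short consequence of Kusuoka's theorem \cite{kusuoka} and the mapping property of the Dirichlet process \cite{ferguson}. The necessity part ends with an argument in the tradition of Johnson's sufficientness postulate \cite{zabell,lo} and of characterizations by neutrality \cite{darroch}. What we add is that preference robustness forces such a condition. The tension between law invariance and ambiguity aversion is studied in static settings in \cite{marinacci,cerreia}, and dynamic risk measures with law invariant one-step mappings are characterized in \cite{beiglbock}. Section~4 combines a change of measure, as in \cite{liu}, with a nonlinear urn of the type studied in \cite{hill}. Its recursion for the spectra is a discrete version of the distortion semigroups of \cite{cherny}.

The paper proceeds as follows. Section~2 introduces the two models. Section~3 treats their exact equivalence, Section~4 removes the posterior from the state, and Section~5 lists what remains open.

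\section{Preliminaries}

Throughout, $\Xi$ is a Polish space and all costs are bounded Borel functions.

\subsection{Spectral risk measures}

A \emph{risk spectrum} is a non-decreasing probability density $\sigma$ on $[0,1]$. Its \emph{distortion} is $\psi(u)=\int_{1-u}^1\sigma(v)dv$. The distortions are exactly the continuous, concave, non-decreasing maps of $[0,1]$ onto itself. If $Z\ge z_0$ has cdf $F$ under $P$, its SRM is
\begin{equation}\label{eq:srm}
M^P_\sigma(Z)=M^P_\psi(Z)=\int_0^1F^{\leftarrow}(u)\sigma(u)du=z_0+\int_{z_0}^\infty\psi(P(Z>z))dz .
\end{equation}
As in \cite{ma}, $\VaR^\alpha=F^\leftarrow(1-\alpha)$, and $\AVaR^\alpha$ has distortion $\min\{1,u/\alpha\}$. A \emph{robust SRM} is a functional $\sup_{\sigma\in\mathfrak A}M^P_\sigma$. We call it \emph{square-bounded} if $\kappa:=\sup_{\sigma\in\mathfrak A}\|\sigma\|_2<\infty$. We use the following standard facts, see \cite[Chapter 6]{lectures}.

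\begin{itemize}
\item[(F1)] The law invariant coherent risk measures on $L^\infty[0,1]$ are exactly the robust SRMs \cite{kusuoka,jouini}. Through this representation we apply them on any probability space.

\item[(F2)] A robust SRM $\rho$ under $P$ satisfies $\rho(Z)\ge\rho(\E_P[Z|\mathcal G])$ for every sub-$\sigma$-algebra $\mathcal G$. If $\rho$ is not the expectation, then $\rho(Z)>\E_PZ$ unless $Z$ is almost surely constant.

\item[(F3)] A square-bounded robust SRM is $\kappa$-Lipschitz in the $L^2$ norm and in the Wasserstein distance of order two.

\item[(F4)] Given $\sigma$ and a real Borel function $Z$ with cdf $F$ under $P$, let $P^Z$ have $P$-density $\int_0^1\sigma\big((1-u)F(Z-)+uF(Z)\big)du$. Then $P^Z(Z>z)=\psi(P(Z>z))$. Moreover, $\E_{P^Z}Y\le M^P_\sigma(Y)$ for all bounded $Y$, with equality if $Y$ is a non-decreasing function of $Z$. In particular, $P^Z(A)\le\psi(P(A))$ for every event $A$.
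\end{itemize}

\subsection{The BCR-SOC/MDP model}

We identify the unknown parameter $\theta$ with the distribution of the noise, and write $\theta(A)$ for probabilities and $\theta(Z)$ for expectations. The prior $\mu_1$ is any probability measure on the set of distributions on $\Xi$, so all parametric families are included. Given $\theta$, the noises $\xi_1,\xi_2,\dots$ are i.i.d.\ with law $\theta$. The posterior given the history $(\xi_1,\dots,\xi_{t-1})$ is $\mu_t$, and $\hat P_t=\E_{\mu_t}[\theta]$ is the predictive distribution.

For law invariant monetary risk measures $\ro$ and $\ri$, the one-step BCR is
\[
R_t(Z)=\ro_{\mu_t}\big(\theta\mapsto\ri_\theta(Z)\big).
\]
We assume that $R_t$ preserves measurability in the history, as it does for robust SRMs and VaR. With dynamics $s_{t+1}=g_t(s_t,a_t,\xi_t)$ and discount factor $\gamma\in(0,1]$, the model of \cite{ma} is
\begin{equation}\label{eq:bcr}
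\J^*=\inf_\pi\J(\pi),\qquad
\J(\pi)=R_1\big[\C_1+\gamma R_2\big[\C_2+\cdots+\gamma R_{T-1}[\C_{T-1}+\gamma\C_T]\big]\big].
\end{equation}
Here $\C_t=\C_t(s_t,a_t,\xi_t)$ for $t<T$, $\C_T=\C_T(s_T)$, and a policy $\pi$ chooses $a_t\in\mathcal A(s_t)$ as a measurable function of the history.

\begin{definition}\label{def:pr}
At a given history, $R_t$ is \emph{preference robust with reference $Q$} if there is a set $\mathfrak A$ of risk spectra such that
\begin{equation}\label{eq:pr}
R_t(Z)=\sup_{\sigma\in\mathfrak A}M^Q_\sigma(Z)\quad\text{for all bounded Borel }Z:\Xi\to\R .
\end{equation}
The model is \emph{preference robust} if this holds with $Q=\hat P_t$ for every $t\ge1$ and almost every history.
\end{definition}

The set $\mathfrak A$ may depend on the history, but not on $Z$. Condition \eqref{eq:pr} says that the two models have the same cost-to-go functions in every control problem. A reference which serves for all risk measures must be $\hat P_t$. Indeed, when both are expectations, (F2) gives $\E_{\hat P_t}Z\ge\E_QZ$ for all $Z$.

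\subsection{Dirichlet priors}

For $0<n<\infty$, the Dirichlet process $\DP(n,P)$ is the prior under which $(\theta(A_1),\dots,\theta(A_K))$ is Dirichlet with parameters $nP(A_k)$, for every finite partition \cite{ferguson}. For finite $\Xi$ it is the usual Dirichlet prior. Under it, $\Var\,\theta(A)=P(A)(1-P(A))/(n+1)$, and $\theta\circ Z^{-1}$ has law $\DP(n,P\circ Z^{-1})$. The posterior is $\mu_t=\DP(N_t,\hat P_t)$, where
\begin{equation}\label{eq:urn}
N_t=n+t-1,\qquad \hat P_1=P,\qquad \hat P_{t+1}=\frac{N_t\hat P_t+\delta_{\xi_t}}{N_t+1}.
\end{equation}
Conversely, the predictive rule \eqref{eq:urn} implies that $\mu_1=\DP(n,P)$ \cite{blackwell}. We include two limits. Under $\DP(\infty,P)$ we have $\theta=P$, and under $\DP(0,P)$ we have $\theta=\delta_\xi$ with $\xi\sim P$.

\section{Exact equivalence of the two models}

\subsection{A characterization of the Dirichlet process}

\begin{theorem}\label{thm:char}
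Assume that $\hat P_1$ is not concentrated on two points. Then the following assertions are equivalent.
\begin{itemize}
\item[(i)] $\mu_1=\DP(n,P)$ for some distribution $P$ and some $n\in[0,\infty]$.
\item[(ii)] The model is preference robust for all law invariant coherent $\ro$ and $\ri$.
\item[(iii)] The model is preference robust for $\ri=\E$ and $\ro=\AVaR^\alpha$, for every $\alpha\in(0,1)$.
\item[(iv)] For some $c\in(0,1]$, the model is preference robust for $\ri=\E$ and the mean--upper-semideviation $\ro(X)=\E X+c\|(X-\E X)_+\|_2$.
\end{itemize}
Under (i), the set of spectra at stage $t$ can be chosen to depend only on $\ro$, $\ri$ and $n+t-1$.
\end{theorem}

Before giving the proof, we comment on the result. Under a Dirichlet prior, the observed values change only the reference distribution, and the number of observations changes only the set of spectra. Two costs with the same predictive distribution then have the same BCR, so aversion to epistemic uncertainty cannot be distinguished from ordinary risk aversion. No other prior has this property. The converse rests on the next lemma.

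\begin{lemma}\label{lem:cov}
Assume that $\hat P_1$ is not concentrated on two points. Suppose that, for every $t$ and almost every history,
\begin{equation}\label{eq:cov}
\hat P_t(C)\,\E_{\mu_t}[\theta(A)\theta(B)]=\hat P_t(B)\,\E_{\mu_t}[\theta(A)\theta(C)]
\end{equation}
for all pairwise disjoint Borel sets $A,B,C$. Then $\mu_1=\DP(n,\hat P_1)$ for some $n\in[0,\infty]$. If $\Xi$ is finite, it suffices to have \eqref{eq:cov} for singletons.
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix a history and a finite partition of $\Xi$. For distinct cells $A,B$ of positive mass, consider the ratio $\E_{\mu_t}[\theta(A)\theta(B)]/(\hat P_t(A)\hat P_t(B))$. By \eqref{eq:cov}, it is the same for two pairs which share a cell, and hence for all pairs. By summation, coarser partitions inherit this value. Any two partitions have a common refinement, which for finite $\Xi$ may be taken to consist of singletons. The ratio therefore has one value $1-w_t$ for all disjoint sets of positive mass. Since $\E_{\mu_t}[\theta(A)^2]=\hat P_t(A)-\E_{\mu_t}[\theta(A)\theta(A^c)]$, we obtain
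\begin{equation}\label{eq:two}
\E_{\mu_t}[\theta(A)\theta(B)]=(1-w_t)\hat P_t(A)\hat P_t(B)+w_t\hat P_t(A\cap B)
\end{equation}
for all Borel $A,B$. In particular, $\Var_{\mu_t}\theta(A)=w_t\hat P_t(A)(1-\hat P_t(A))$. Unless $\hat P_t$ is a point mass, this determines $w_t\in[0,1]$ as a measurable function of the history. The left-hand side of \eqref{eq:two} is the conditional probability that $\xi_t\in A$ and $\xi_{t+1}\in B$. Hence, almost surely,
\begin{equation}\label{eq:pred}
\hat P_{t+1}=(1-w_t)\hat P_t+w_t\delta_{\xi_t}.
\end{equation}

\emph{Step 2.} If $w_1=0$, every $\theta(A)$ is constant, which is the case $n=\infty$. If $w_1=1$, then $\xi_2=\xi_1$ almost surely, so $\theta$ is a point mass and $n=0$.

Now fix a history at which $w:=w_t\in(0,1)$ and $\hat P_t$ is not concentrated on two points. Let $w'(x)$ be the value of $w_{t+1}$ after observing $\xi_t=x$. For disjoint $A,B,C$, equations \eqref{eq:two} and \eqref{eq:pred} show that the next three observations lie in $A\times B\times C$ with probability
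\[
(1-w)^2\hat P_t(B)\hat P_t(C)\int_A(1-w')\,d\hat P_t .
\]
By exchangeability this is symmetric in $A,B,C$. Thus, in any finite partition with at least three cells of positive mass, $w'$ has the same average over all such cells. Every Borel set is a union of cells of such a partition, so $w'$ is $\hat P_t$-almost surely constant.

Take disjoint $A,B$ with masses $a,b>0$. Equating the probabilities of $A\times A\times B$ and $B\times A\times A$ gives
\[
a(1-w')\big((1-w)a+w\big)(1-w)b=b\big((1-w')(1-w)^2a^2+w'(1-w)a\big).
\]
This simplifies to $(1-w')w=w'$, that is, $1/w'=1/w+1$. By \eqref{eq:pred}, $\hat P_{t+1}$ is again not concentrated on two points. Induction gives $w_t=1/(n+t)$ with $n=1/w_1-1$, so \eqref{eq:pred} is the rule \eqref{eq:urn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(i)$\Rightarrow$(ii). The posterior is $\DP(N_t,\hat P_t)$, also in the two limit cases. Let $\Theta$ be a Dirichlet process on $[0,1]$ with weight $N_t$ and uniform base measure, and define $r(Y)=\ro(\ri_\Theta(Y))$ for bounded Borel $Y$ on $[0,1]$. The quantity $\ri_\Theta(Y)$ is a function of $\Theta\circ Y^{-1}$, whose law depends only on the law of $Y$. Hence $r$ is well defined on $L^\infty[0,1]$ and law invariant. As a composition of coherent risk measures, it is coherent. By (F1) it is a robust SRM, whose set of spectra depends only on $\ro$, $\ri$ and $N_t$. If $Y$ is the quantile function of $Z$ under $\hat P_t$, then $\Theta\circ Y^{-1}$ and $\theta\circ Z^{-1}$ have the same law. Thus $R_t(Z)=r(Y)$, which is \eqref{eq:pr}.

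Assertions (iii) and (iv) are special cases of (ii). By Lemma~\ref{lem:cov}, it remains to derive \eqref{eq:cov} from either of them. For disjoint $A,B,C$, put
\[
Y=\hat P_t(C)\one_B-\hat P_t(B)\one_C,\qquad X=\theta(A),\qquad \eta=\theta(Y).
\]
Then $\E_{\mu_t}\eta=0$, and \eqref{eq:cov} reads $\E_{\mu_t}[X\eta]=0$. We may therefore assume that $X$ is not constant. Since $\E_{\hat P_t}[Y|\one_A]=0$, equation \eqref{eq:pr} and (F2) give
\begin{equation}\label{eq:min}
\ro(\pm X+\epsilon\eta)\ge\ro(\pm X)\qquad\text{for all }\epsilon\in\R .
\end{equation}

Under (iv), the left-hand side is differentiable at $\epsilon=0$. Its derivative must vanish, so $\E[(X-\E X)_+\eta]=0$ and $\E[(\E X-X)_+\eta]=0$. Subtraction gives $\E[X\eta]=0$.

Under (iii), outside one null set of histories, \eqref{eq:min} holds for all rational $\alpha$, and by continuity for all $\alpha\in(0,1)$. Let $q$ be such that $\alpha:=\mu_t(X>q)\in(0,1)$. Then $\one_{\{X>q\}}/\alpha$ is the only subgradient of $\AVaR^\alpha$ at $X$, so \eqref{eq:min} implies $\E[\eta\one_{\{X>q\}}]=0$. This identity also holds when $\mu_t(X>q)\in\{0,1\}$. Integration over $q\in[0,1]$ gives $\E[X\eta]=0$.
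\end{proof}

\subsection{A single outer risk measure and arbitrary references}

A given DM uses one outer risk measure, and might adapt the reference distribution to it. For smooth priors on a finite sample space, this freedom does not help.

\begin{theorem}\label{thm:single}
Let $\Xi=\{1,\dots,K\}$ with $K\ge3$, and let $\mu_1$ have a positive $C^2$ density on the open simplex. Let $\ri=\E$, and let $\ro$ be a square-bounded robust SRM other than the expectation. Suppose that at all but finitely many histories, $R_t$ is preference robust with some reference, which may depend on the history. Then $\mu_1$ is a Dirichlet distribution.
\end{theorem}

\begin{proof}
Write $\rho=\ro$. Fix $i\ne j$ and use the coordinates
\[
y=(\theta_k)_{k\ne i,j},\qquad r=\theta_i/\omega,\qquad\text{where }\omega=\theta_i+\theta_j=1-\sum_ky_k .
\]
The prior density becomes $e^{f(y,r)}$, with $f\in C^2$ on a product of convex sets. We claim that $\nabla_y\partial_rf\equiv0$. Granting this, $y$ and $r$ are independent under the prior. The likelihood factorizes, so they are independent under every posterior. This gives \eqref{eq:cov} for $A=\{k\}$, $B=\{i\}$ and $C=\{j\}$. Lemma~\ref{lem:cov} then proves the theorem, since the two limit priors have no density.

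Suppose that $b:=\nabla_y\partial_rf(y_0,r_0)\ne0$. By continuity we may take this point to be rational. Consider histories of length $N\to\infty$ whose empirical frequencies equal this point. Expectations below are under the posterior.

The log-likelihood is $N(\ell_1(y)+\ell_2(r))$, where $\ell_1,\ell_2$ are strictly concave with nondegenerate maxima at $y_0,r_0$. By Laplace's method, $\sqrt N(y-y_0)$ converges with all moments to a nondegenerate centered normal vector. Also, the complement of any neighborhood of $(y_0,r_0)$ has exponentially small probability. Put $X_N=\sqrt N\,b^\top(y-y_0)$. By (F2) and (F3),
\begin{equation}\label{eq:gap}
\lim_{N\to\infty}\big(\rho(X_N)+\rho(-X_N)\big)>0 .
\end{equation}

\emph{Step 1: first order conditions.} Let $Q$ be the reference at the given history. Choose $c=c_N\in[0,1]$ with $(1-c)Q\{i\}=cQ\{j\}$, and let $Y=(1-c)\one_{\{i\}}-c\one_{\{j\}}$. Then $\theta(Y)=\omega(r-c)$. We also have $X_N=\theta(Z)$ for a cost $Z$ with $Z(i)=Z(j)$. Apply (F2) to the $\sigma$-algebra which merges $i$ and $j$. It shows that $\epsilon\mapsto\rho(\pm X_N+\epsilon\omega(r-c))$ is minimized at $\epsilon=0$. Since $\rho$ is convex and continuous on $L^2$, there are subgradients $\zeta^\pm$ of $\rho$ at $\pm X_N$ with
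\begin{equation}\label{eq:foc}
\E[\zeta^\pm\omega(r-c)]=0 .
\end{equation}
They are probability densities with $\|\zeta^\pm\|_2\le\kappa$ and $\E[\zeta^\pm X_N]=\pm\rho(\pm X_N)$. By law invariance, $\zeta^\pm$ is comonotone with $\pm X_N$. Otherwise its comonotone rearrangement would give a value larger than $\rho(\pm X_N)$. Since $X_N$ has no atoms, $\zeta^\pm$ is a function of $X_N$, and thus of $y$.

\emph{Step 2: the regression of $r$ on $y$.} Given $\delta\in(0,1)$, choose a compact box $\mathbb B$ centered at $(y_0,r_0)$ on which $|\nabla_y\partial_rf-b|\le\delta$. Let $m(y)=\E[r\,|\,y,\mathbb B]$, and let $r'$ be a conditionally independent copy of $r$. Differentiation under the integral gives
\[
\nabla m(y)=\tfrac12\E\big[(r-r')\big(\nabla_yf(y,r)-\nabla_yf(y,r')\big)\,\big|\,y,\mathbb B\big]=\Var(r\,|\,y,\mathbb B)\,(b+O(\delta)).
\]
By Laplace's method, $N\Var(r\,|\,y,\mathbb B)\to v:=-1/\ell_2''(r_0)>0$ uniformly in $y$. Hence, for large $N$,
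\begin{equation}\label{eq:reg}
N^{3/2}\big(m(y)-m(y_0)\big)=vX_N+O(\delta)\sqrt N|y-y_0|\qquad\text{on }\mathbb B,
\end{equation}
where the implied constant does not depend on $N$ or $\delta$.

\emph{Step 3.} Restricting \eqref{eq:foc} to $\mathbb B$ causes an exponentially small error, by the Cauchy--Schwarz inequality. As $\zeta^\pm\omega$ is a function of $y$, we may then replace $r$ by $m(y)$. Thus
\[
(c-m(y_0))\,\E[\zeta^\pm\omega\one_{\mathbb B}]=\E\big[\zeta^\pm\omega\one_{\mathbb B}(m(y)-m(y_0))\big]+o(N^{-3/2}).
\]
The variable $\omega\one_{\mathbb B}$ converges in $L^4$ to a positive constant. Together with \eqref{eq:reg} and $\|\zeta^\pm\|_2\le\kappa$, this yields
\[
N^{3/2}(c-m(y_0))=\pm v\rho(\pm X_N)+O(\delta)+o(1).
\]
The left-hand side is the same for both signs. Hence $\rho(X_N)+\rho(-X_N)=O(\delta)+o(1)$, which contradicts \eqref{eq:gap} for small $\delta$.
\end{proof}

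\subsection{Families with densities}

For continuous families, such as the normal and exponential families in \cite{ma}, the equivalence fails by a definite margin. No preference robust model can achieve less than half the error made by ignoring epistemic uncertainty altogether.

\begin{proposition}\label{prop:dens}
Let $Q$ be atomless with $\theta\ll Q$ for $\mu_t$-almost every $\theta$, and let $\ro$ and $\ri$ be square-bounded robust SRMs. If $R'(Z)$ depends only on the law of $Z$ under $Q$, then
\[
\sup_{0\le Z\le1}|R_t(Z)-R'(Z)|\ \ge\ \frac12\sup_{0\le Z\le1}|R_t(Z)-\ri_Q(Z)| .
\]
\end{proposition}

\begin{proof}
Let $U$ be uniform on $[0,1]$ under $Q$, and let $U_k$ be the fractional part of $kU$. Given $Z$ with cdf $F$ under $Q$, put $Z_k=F^\leftarrow(U_k)$, so that $R'(Z_k)=R'(Z)$. Under $\theta\ll Q$, the variable $U$ has a density $h$. Then $U_k$ has density $k^{-1}\sum_{l=0}^{k-1}h((u+l)/k)$, which tends to $1$ in $L^1$. By (F3), $\ri_\theta(Z_k)\to\ri_Q(Z)$. Bounded convergence and (F3) give $R_t(Z_k)\to\ri_Q(Z)$. The claim follows from
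\[
|R_t(Z)-R_t(Z_k)|\le|R_t(Z)-R'(Z)|+|R'(Z_k)-R_t(Z_k)|. \qedhere
\]
\end{proof}

\section{Removing the posterior from the state}

In Theorem~\ref{thm:char} the reference $\hat P_t$ still moves with the data, so it remains part of the state. We now show that, for monotone problems, its movement can also be absorbed into the risk spectra at a small cost.

\subsection{The belief-free model}

Let $P$ be a fixed distribution and let $\psi_1,\psi_2,\dots$ be distortions. The \emph{belief-free model} is given by $W_T=\C_T$ and
\begin{equation}\label{eq:free}
W_t(s)=\min_{a\in\mathcal A(s)}M^P_{\psi_t}\big(Z_t(s,a,\cdot)\big),\qquad Z_t(s,a,\xi)=\C_t(s,a,\xi)+\gamma W_{t+1}(g_t(s,a,\xi)).
\end{equation}
This is a conventional risk-averse SOC/MDP with stagewise independent noise. For linear problems with finitely many outcomes, it has the form treated by SDDP \cite{sddp}.

\begin{assumption}\label{ass:risk}
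(a) $\Xi$ is a closed subset of $\R$, and $\ri$ is an SRM with spectrum $\sigma$ and distortion $\psi$. (b) For some $\alpha\in(0,1]$,
\[
-\AVaR^\alpha(-X)\le\ro(X)\le\AVaR^\alpha(X)\quad\text{for all bounded }X .
\]
(c) The minima in \eqref{eq:free} are attained by a measurable policy $\bar\pi=(\bar\pi_t(s))$.
\end{assumption}

\begin{assumption}\label{ass:mono}
For all $t,s,a$, the function $Z_t(s,a,\cdot)$ is non-decreasing and $L$-Lipschitz.
\end{assumption}

Assumption~\ref{ass:risk}(b) covers the expectation, $\AVaR^\alpha$, and $\VaR^\alpha$ with $\alpha\le1/2$. Assumption~\ref{ass:mono} says that larger noise is always worse. Suppose, for example, that the action set is fixed and that $\C_t$ and $g_t$ are non-decreasing and Lipschitz in each of $s$ and $\xi$, with moduli $L_\C$ and $L_g<1/\gamma$. Backward induction then gives the assumption with $L=L_\C/(1-\gamma L_g)$, for every horizon and all distortions. The spread betting problem of \cite{ma} is also monotone after changing the sign of the noise, since a loss both raises the cost and shrinks the later feasible sets.

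Put $H_T=\sum_{t=1}^{T-1}\gamma^{t-1}$. We say that the belief-free model has \emph{accuracy $\varepsilon$ per stage} if
\begin{equation}\label{eq:acc}
W_1(s_1)-H_T\varepsilon\ \le\ \J^*\ \le\ \J(\bar\pi)\ \le\ W_1(s_1)+H_T\varepsilon .
\end{equation}
In that case $\bar\pi$, which never uses the posterior, is $2H_T\varepsilon$-optimal for \eqref{eq:bcr}.

To compare the models, fix a policy $\pi$. Let $\J_t$ be its BCR cost-to-go, and regard $Y_t=\C_t+\gamma\J_{t+1}$ as a function of $\xi_t$. By Assumption~\ref{ass:risk}(b), there is a $\mu_t$-density $\zeta_t\le1/\alpha$ with $\J_t=\E_{\mu_t}[\zeta_tM^\theta_\psi(Y_t)]$. It can be taken as a convex combination of the two AVaR densities given by (F4), so it is measurable in the history. Note that $\|\zeta_t\|_2\le\alpha^{-1/2}$. With the notation of (F4) for the inner spectrum, define
\[
Q^+_t=\E_{\mu_t}[\zeta_t\theta^{Y_t}],\quad Q^-_t=\E_{\mu_t}[\zeta_t\theta^{\rm id}],\quad q_t(A)=\E_{\mu_t}[\zeta_t\psi(\theta(A))],\quad \bar q_t(A)=\psi_t(P(A)).
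\]
Writing $A_x=(x,\infty)$, we have
\begin{equation}\label{eq:ker}
Q^+_t(A)\le q_t(A)\ \text{ for all }A,\qquad Q^-_t(A_x)=q_t(A_x)\ \text{ for all }x .
\end{equation}
Let $\E^\pm$ denote the expectation when each $\xi_t$ is drawn from $Q^\pm_t$, while the posterior is updated by the usual rule.

\begin{lemma}\label{lem:comp}
Let Assumptions \ref{ass:risk} and \ref{ass:mono} hold. Suppose that, for every policy and every $t<T$,
\[
L\,\E^+\!\int\big(q_t(A_x)-\bar q_t(A_x)\big)_+dx\le\varepsilon,\qquad L\,\E^-\!\int\big|q_t(A_x)-\bar q_t(A_x)\big|\,dx\le\varepsilon .
\]
Then \eqref{eq:acc} holds.
\end{lemma}

\begin{proof}
By (F4), $\J_t=\E_{Q^+_t}Y_t\ge\E_{Q^-_t}Y_t$. Hence the total discounted cost $G$ satisfies $\J(\pi)=\E^+G\ge\E^-G$. It telescopes as
\begin{equation}\label{eq:tel}
G=W_1(s_1)+\sum_{t=1}^{T-1}\gamma^{t-1}\big(Z_t(s_t,a_t,\xi_t)-W_t(s_t)\big).
\end{equation}
Extend $Z=Z_t(s_t,a_t,\cdot)$ to a bounded non-decreasing $L$-Lipschitz function on $\R$. By (F4),
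\[
\E_{Q^\pm_t}Z-M^P_{\psi_t}(Z)=\int\big(Q^\pm_t(A_x)-\bar q_t(A_x)\big)Z'(x)\,dx,\qquad 0\le Z'\le L .
\]
Moreover, $M^P_{\psi_t}(Z)\ge W_t(s_t)$, with equality under $\bar\pi$. Take $\E^+$ in \eqref{eq:tel} for $\bar\pi$, take $\E^-$ for an arbitrary policy, and apply \eqref{eq:ker}.
\end{proof}

We treat the two cases together by writing $[z]=z_+$ under $\E^+$ and $[z]=|z|$ under $\E^-$. Both functions are sublinear. Two elementary observations will be used. First, if $\eta$ has conditional mean zero given $U$, then
\begin{equation}\label{eq:pyth}
\E\big([U+\eta]^2\big)\le\E\big([U]^2\big)+\E\eta^2 .
\end{equation}
For the positive part this follows from $(U+\eta)_+^2\le(U_++\eta)^2$. Second, let $d_1=0$ and $d_{t+1}^2\le(ad_t+b_t)^2+v_t$, where $a\ge1$ and all terms are non-negative. Then, by induction,
\begin{equation}\label{eq:rec}
d_{t+1}\le a^t\Big(\sum_{j\le t}b_j+\Big(\sum_{j\le t}v_j\Big)^{1/2}\Big).
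\end{equation}

\subsection{The Dirichlet case}

Let $\mu_1=\DP(n,P)$ with $0<n<\infty$. This may itself be a posterior, in which case $n$ is the prior weight plus the size of the historical sample. Define distortions by
\begin{equation}\label{eq:flow}
\Phi_1(u)=u,\qquad \psi_t=\psi\circ\Phi_t,\qquad \Phi_{t+1}=\frac{N_t\Phi_t+\psi_t}{N_t+1}.
\end{equation}
They depend only on $\psi$ and $n$. Since $\psi(u)\ge u$, they increase with $t$.

\begin{theorem}\label{thm:free}
Let $\mu_1=\DP(n,P)$, where $0<n<\infty$ and $P$ has bounded support. Let Assumption~\ref{ass:risk} hold with $\psi_t$ given by \eqref{eq:flow}. Then the following assertions hold for every horizon $T$ and every $\gamma\in(0,1]$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:mono}, the belief-free model has accuracy per stage
\begin{equation}\label{eq:eps}
\varepsilon=L\int_{\{x:\,0<P(A_x)<1\}}\min\Big\{1,\frac{6}{\sqrt{\alpha nP(A_x)}}\Big\}dx .
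\end{equation}
\item[(ii)] Suppose instead that $\Xi$ is finite and $\max_\xi Z_t-\min_\xi Z_t\le L$ for all $t,s,a$. Then, without monotonicity,
\[
\J^*\le\J(\bar\pi)\le W_1(s_1)+\frac{6LH_T}{\sqrt{\alpha n}}\sum_{A:\,P(A)>0}P(A)^{-1/2}.
\]
\end{itemize}
\end{theorem}

The ratio $\varepsilon/L$ in \eqref{eq:eps} does not involve the horizon, the discount factor or the inner spectrum. For fixed $P$ it tends to zero as $n\to\infty$. It is $O(n^{-1/2})$ if $P$ has finite support, or a density bounded away from zero near its upper endpoint.

\begin{proof}
Fix a policy. Let $A$ be any Borel set when working under $\E^+$, and a half-line $A_x$ under $\E^-$. If $P(A)\in\{0,1\}$, then $q_t(A)=\bar q_t(A)$ almost surely, because $Q_t^\pm\ll\hat P_t$. Otherwise we claim that
\begin{equation}\label{eq:claim}
\E^\pm\big([q_t(A)-\bar q_t(A)]\big)\le6\delta\quad\text{for all }t,\qquad \delta:=(\alpha nP(A))^{-1/2}.
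\end{equation}
We may assume that $6\delta<1$, and we omit $A$ from the notation.

Consider the pseudo-count $X_t=N_t\hat P_t(A)$, its deterministic counterpart $\bar X_t=N_t\Phi_t(P(A))$, and the relative error $D_t=X_t/\bar X_t-1$. By \eqref{eq:urn} and \eqref{eq:flow},
\[
X_1=\bar X_1=nP(A),\qquad X_{t+1}=X_t+\one_A(\xi_t),\qquad \bar X_{t+1}=\bar X_t+\bar q_t .
\]
Since $\psi$ is non-decreasing and $\psi(u)/u$ is non-increasing, $\psi$ does not enlarge relative errors:
\[
[\psi(u)-\psi(\bar u)]\le\psi(\bar u)\,[u/\bar u-1] .
\]
Take $u=\theta(A)$ and $\bar u=\bar X_t/N_t$, and integrate against $\zeta_t$. We have $\Var_{\mu_t}\theta(A)\le X_t/N_t^2$. With $p_t=Q^\pm_t(A)$, the Cauchy--Schwarz inequality and \eqref{eq:ker} give
\begin{equation}\label{eq:drift}
[p_t-\bar q_t]\le[q_t-\bar q_t]\le\bar q_t\big([D_t]+e_t\big),\qquad e_t:=\Big(\frac{1+D_t}{\alpha\bar X_t}\Big)^{1/2}.
\end{equation}
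Now decompose $D_{t+1}=U_t+\eta_t$, where
\[
U_t=\frac{\bar X_tD_t+p_t-\bar q_t}{\bar X_{t+1}},\qquad \eta_t=\frac{\one_A(\xi_t)-p_t}{\bar X_{t+1}} .
\]
By \eqref{eq:drift}, $[U_t]\le[D_t]+\bar q_te_t/\bar X_{t+1}$. The coefficient of $[D_t]$ is exactly one, which is why the bound will not depend on the horizon. The term $\eta_t$ has conditional mean zero, and its conditional variance is at most $p_t/\bar X_{t+1}^2\le\bar q_t(1+[D_t]+e_t)/\bar X_{t+1}^2$.

Let $d_t$ be the $L^2$ norm of $[D_t]$. If $d_t\le1$, then $\|e_t\|_2\le(2/(\alpha\bar X_t))^{1/2}\le\sqrt2\,\delta\le1$. In that case \eqref{eq:pyth} gives $d_{t+1}^2\le(d_t+b_t)^2+v_t$, with
\begin{align*}
b_t&=\sqrt{2/\alpha}\,\Big(1-\frac{\bar X_t}{\bar X_{t+1}}\Big)\bar X_t^{-1/2}\le2\sqrt{2/\alpha}\,\big(\bar X_t^{-1/2}-\bar X_{t+1}^{-1/2}\big),\\
v_t&=\frac{3(\bar X_{t+1}-\bar X_t)}{\bar X_{t+1}^2}\le3\big(\bar X_t^{-1}-\bar X_{t+1}^{-1}\big).
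\end{align*}
Both bounds telescope. By \eqref{eq:rec} and induction, $d_t\le(2\sqrt2+\sqrt3)\delta<1$ for all $t$. Then \eqref{eq:drift} bounds the left-hand side of \eqref{eq:claim} by $(3\sqrt2+\sqrt3)\delta<6\delta$.

Part (i). This follows from \eqref{eq:claim}, the bound $|q_t-\bar q_t|\le1$, and Lemma~\ref{lem:comp}.

Part (ii). By \eqref{eq:srm} and \eqref{eq:ker}, every $Z$ with oscillation at most $L$ satisfies
\[
\E_{Q^+_t}Z-M^P_{\psi_t}(Z)\le L\sum_A\big(q_t(A)-\bar q_t(A)\big)_+ .
\]
Neither \eqref{eq:tel} nor the identity $\J(\bar\pi)=\E^+G$ uses monotonicity. Take $\E^+$ in \eqref{eq:tel} and apply \eqref{eq:claim}.
\end{proof}

\begin{example}[The VaR--AVaR and AVaR--AVaR cases]\label{ex:avar}\rm
Let $\ri=\AVaR^\beta$ with $\beta\in(0,1)$, and define
\[
\beta_1=\beta,\qquad \beta_{t+1}=\beta_t\,\frac{N_t+1}{N_t+1/\beta}.
\]
By induction in \eqref{eq:flow}, $\Phi_t(u)=\beta u/\beta_t$ for $u\le\beta_t$. Hence $\psi_t(u)=\min\{1,u/\beta_t\}$, and \eqref{eq:free} is the nested AVaR model with levels $\beta_t$. As $n\to\infty$ with $t/n\to\tau$,
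\[
\beta_t\to\beta(1+\tau)^{1-1/\beta}.
\]
For large $n$, a DM who specifies $\beta=0.05$ therefore plans with a level of about $0.008$ at stage $n/10$.

The change of level cannot be neglected. Let $\Xi=\{0,1\}$, $P\{1\}=p\in(0,\beta)$, $\C_t=\xi_t$, $\C_T=0$, $\gamma=1$ and $T=n+1$. Theorem~\ref{thm:free} gives
\[
\lim_{n\to\infty}\frac{\J^*}{n}=\int_0^1\min\Big\{1,\frac p\beta(1+\tau)^{1/\beta-1}\Big\}d\tau>\frac p\beta .
\]
The right-hand side is the cost per stage when $P$ is known. It is also the limiting cost per stage when the posterior is frozen.
\end{example}

\begin{example}[Monotonicity is needed in Theorem~\ref{thm:free}(i)]\rm
Let $P$ be uniform on $\{0,1\}$, $\ri=\AVaR^{3/4}$ and $\gamma=1$. Let $\C_t=\xi_t$ for odd $t$ and $\C_t=1-\xi_t$ for even $t$. Once $\beta_t\le1/2$, the belief-free model charges $2$ for two consecutive stages. On the other hand, $Q^+_t(A)\le\frac43\big(\hat P_t(A)+\frac12(\alpha n)^{-1/2}\big)$, and $\hat P_t(A)$ moves by at most $1/n$ per stage. The BCR model thus charges at most $\frac43(1+n^{-1}+(\alpha n)^{-1/2})$ for the same two stages.
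\end{example}

\subsection{The conjugate exponential family case}

Proposition~\ref{prop:dens} concerns all costs simultaneously. For monotone problems, a reduction is also available for the parametric families used in \cite{ma}.

\begin{assumption}\label{ass:exp}
(a) The noise has law $P_\vartheta$ in a natural exponential family on $\R$, indexed by the mean $\vartheta$, which ranges over the interior of the convex hull of the support. (b) With $N_t=n+t-1$ and $n\ge2$, the posterior mean of $\vartheta$ obeys $m_{t+1}=(N_tm_t+\xi_t)/(N_t+1)$. (c) For a constant $v$, we have $\E_{P_\vartheta}\xi^2\le v(1+\vartheta^2)$ and $\Var_{\mu_t}\vartheta\le v(1+m_t^2)/N_t$. (d) The inner spectrum is bounded by a constant $\Lambda$.
\end{assumption}

Conditions (a)--(c) hold for the normal--normal model with known variance, and for the Poisson--gamma, exponential--gamma and Bernoulli--beta models. Define
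\[
\bar m_1=m_1,\qquad \bar m_{t+1}=\frac{N_t\bar m_t+M_\psi^{P_{\bar m_t}}(\xi)}{N_t+1},\qquad P=P_{m_1},
\]
where the SRM is given by the first integral in \eqref{eq:srm}. The sequence $\bar m_t$ is non-decreasing and stays in the parameter interval. Hence $dP_{\bar m_t}/dP$ is non-decreasing, and its composition with the quantile function of $P$ is a risk spectrum. Let $\Phi_t$ be the associated distortion and put $\psi_t=\psi\circ\Phi_t$. Then $\bar q_t(A_x)=\psi(P_{\bar m_t}(A_x))$.

\begin{theorem}\label{thm:exp}
Let Assumptions \ref{ass:risk}--\ref{ass:exp} hold with these $P$ and $\psi_t$, and let $T\le\lambda n$. Then the belief-free model has accuracy $CLn^{-1/2}$ per stage, where $C$ depends only on $\lambda,\Lambda,\alpha,v$ and $m_1$.
\end{theorem}

\begin{proof}
Fix a policy. The constant $C$ may change from line to line. Since $Q^\pm_t\le(\Lambda/\alpha)\hat P_t$, Assumption~\ref{ass:exp}(c) gives $\E_{Q^\pm_t}\xi^2\le C(1+m_t^2)$. By convexity, $m_{t+1}^2\le m_t^2+\xi_t^2/n$. Thus $\E^\pm(1+m_t^2)\le(1+m_1^2)(1+C/n)^T\le C$ for $t\le T$.

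The family is stochastically increasing, so $\int[P_\vartheta(A_x)-P_{\bar m}(A_x)]dx=[\vartheta-\bar m]$. Also, $\psi$ is non-decreasing and $\Lambda$-Lipschitz. With $D_t=m_t-\bar m_t$, we obtain
\[
\Delta_t:=\int[q_t(A_x)-\bar q_t(A_x)]dx\le\Lambda\,\E_{\mu_t}\big(\zeta_t[\vartheta-\bar m_t]\big)\le\Lambda[D_t]+\Lambda\Big(\frac{v(1+m_t^2)}{\alpha n}\Big)^{1/2}.
\]
By \eqref{eq:ker}, $[\E_{Q^\pm_t}\xi-M_\psi^{P_{\bar m_t}}(\xi)]\le\Delta_t$. Hence the conditional mean $U_t$ of $D_{t+1}$ satisfies $[U_t]\le[D_t]+\Delta_t/n$, and the remainder has second moment at most $C/n^2$. By \eqref{eq:pyth}, the $L^2$ norm $d_t$ of $[D_t]$ satisfies
\[
d_{t+1}^2\le\big((1+\Lambda/n)d_t+Cn^{-3/2}\big)^2+Cn^{-2}.
\]
Since $T\le\lambda n$, inequality \eqref{eq:rec} gives $d_t\le Cn^{-1/2}$. Therefore $\E^\pm\Delta_t\le Cn^{-1/2}$, and Lemma~\ref{lem:comp} applies.
\end{proof}

\section{Concluding remarks}

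We have related the BCR-SOC/MDP model to preference robust control in two ways. Apart from two-point sample spaces, an exact equivalence for all law invariant coherent risk measures characterizes the Dirichlet priors and their limits. For the monotone problems of Section~4, the evolution of the posterior can be replaced, up to an explicit error, by a deterministic increase in risk aversion.

Some questions remain open. First, for a single outer AVaR level we have proved the Dirichlet characterization only for smooth priors on finite sample spaces, and we have not classified the priors for a single risk-averse inner measure. Second, the two-sided reduction needs scalar noise and monotonicity, so it does not cover the inventory problem with both holding and shortage costs in \cite{ma}. Without monotonicity we have only the upper bound in Theorem~\ref{thm:free}(ii). Finally, we do not know for which exponential families the restriction $T=O(n)$ in Theorem~\ref{thm:exp} can be removed.

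\end{document}
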